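# How Much Can Sequential Decisions Gain in Avoiding Undesired Future?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal methods for the avoiding undesired future (AUF) problem can commit to a single decision or adapt a sequence of decisions to new observations. Adaptation is motivated by a drop $I$ in the entropy of the outcome, but it has been unclear how much success probability such a drop can buy. We answer this question for linear Gaussian rehearsal models with a convex desired region and convex feasible ranges. When the altered variables are fixed in advance, the best success probabilities $p$ and $q$ of single and sequential decisions satisfy $\operatorname{erf}^{-1}(q)\le e^{I}\operatorname{erf}^{-1}(p)$, for every dimension and number of stages. Equality is attainable for every $p$ and $I$. In particular, $q-p\le0.484\,I$, whereas general information-theoretic bounds allow a gain of order $\sqrt I$. The inequality follows from a finer bound in terms of canonical correlations, which is the exact worst case for every such model whose observations precede its alterations. When the agent may also choose among $L$ plans of which variables to alter, each with entropy drop at most $I>0$, the supremum of $q/p$ is exactly $Le^{I}$, and that of $q-p$ is $\Theta(\min\{1,I+\sqrt{I\log L}\})$.

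## 1 Introduction

Kierkegaard observed that life is understood backwards but must be lived forwards. An agent that wants to prevent a bad outcome is in a similar position: it learns about hidden factors from their consequences, and can use this knowledge only in the actions that remain.

The *rehearsal* framework [Zhou, 2022; Qin *et al.*, 2023] formulates this task as the problem of *avoiding undesired future* (AUF), in which some variables are altered so that the outcome falls into a desired region. Tao *et al.* [2025] extended the framework to sequential decisions. Their multi-stage rehearsal (MSR) approach updates the noise distribution by *retrospective inference* after each observation. They argue that this lowers the entropy of the outcome, so that later alterations are chosen more reliably.

This argument does not determine the size of the improvement. Consider a retailer whose best discount, if fixed today, meets the sales target with probability 50%. Waiting for reservation data is costly, and the retailer will wait only if 90% becomes achievable. How informative must the data be? An answer should cover every policy, although bounded ranges and asymmetric regions generally make the optimal policy nonlinear. Fano-type inequalities [Majumdar *et al.*, 2023] do cover every policy, but they turn out to be loose here, even in their order of growth.

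In this paper, we determine the worst-case rate at which entropy reduction converts into success probability. All results concern linear Gaussian models with convex desired regions and convex feasible ranges. For a retailer who adjusts one variable in such a model, they show that the data must explain more than 83% of the variance of some linear combination of the outcomes. The contributions are as follows.

- For fixed altered variables, we bound the success probability of every sequential policy by a curve built from canonical correlations. When observations precede alterations, this curve is the exact worst case over regions and ranges for each model.
- For fixed altered variables and any number of stages, we prove the sharp inequality $\operatorname{erf}^{-1}(q)\le e^{I}\operatorname{erf}^{-1}(p)$. Only the information that the remaining alterations can use needs to be counted in $I$.
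- We give tight bounds for agents that also choose which variables to alter. For small $I$, adapting values is worth at most order $I$, while choosing among $L\ge2$ plans can be worth order $\min\{1,\sqrt{I\log L}\}$.

## 2 Background

This section recalls the model and defines the two success probabilities to be compared.

### 2.1 Structural Rehearsal Models

A linear Gaussian structural rehearsal model has equations $\mathbf v=\Lambda\mathbf v+\boldsymbol\epsilon$. The Gaussian noise $\boldsymbol\epsilon$ is drawn once per season and may be correlated or degenerate. An alteration $Rh(A=a)$ replaces the equation of $A$ by $A=a$, and may activate new coefficients along bidirectional edges [Tao *et al.*, 2025].

A season has $M$ stages. At stage $m$, the agent observes a vector $O_m$ and then performs alterations. The outcome $Y\in\mathbb R^r$ is revealed at the end. The observation $O_m$ is unaffected by what the agent does at stages $m,\dots,M$.

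A *plan* specifies which variables are altered at each stage, leaving their values $a_1,\dots,a_M$ open. We assume that the altered equations of a plan have a unique solution. It has the form

$$
Y=\bar Y+\sum_{m=1}^M B_ma_m,\qquad O_m=\bar O_m+\sum_{l<m}F_{ml}\,a_l, \tag{1}
$$

where $(\bar Y,\bar O_1,\dots,\bar O_M)$ is jointly Gaussian and does not depend on the values. Write $B=[B_1\cdots B_M]$ and

$$
\Sigma_m=\operatorname{Cov}(\bar Y\mid \bar O_1,\dots,\bar O_m),\qquad m=0,\dots,M.
$$

These are the covariances computed by retrospective inference.

### 2.2 The AUF Problem

The agent succeeds if $Y$ lies in the desired region $\mathcal S$. It must choose $a_m$ from a feasible set $\Delta_m$, and we put $\Delta=\Delta_1\times\dots\times\Delta_M$.

**Assumption 1.** *The model has the form (1) with $\Sigma_M\succ0$, the region $\mathcal S$ is convex, and every $\Delta_m$ is nonempty and convex.*

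A *single decision* fixes all values before seeing $O_1,\dots,O_M$. Anything observed earlier is treated as context and conditioned on. The best success probability is

$$
p=\sup_{a\in\Delta}\mathbb P(\bar Y+Ba\in\mathcal S).
$$

A *sequential policy* chooses $a_m$ as a measurable function of $O_1,\dots,O_m$ and an independent random seed. Let $q\ge p$ be the supremum of the success probability over such policies. An upper bound on $q$ applies in particular to MSR, whether its model is accurate or not.

## 3 The Proposed Bound

In this section, we define the quantities that govern $q$ and describe how the bound is derived.

### 3.1 Usable Information

For covariances $\Sigma\succeq\Sigma'\succ0$, let $\rho_1^2\ge\dots\ge\rho_r^2$ be the eigenvalues of $\mathrm{Id}-\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. For $0\le k\le r$, define

$$
\kappa_i=\frac{\rho_i^2}{1-\rho_i^2},\qquad I_k(\Sigma,\Sigma')=\frac12\sum_{i=1}^k\log(1+\kappa_i). \tag{2}
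$$

For the pair $(\Sigma_0,\Sigma_M)$, the $\rho_i$ are the canonical correlations between the outcome and the observations. The full sum $I=I_r(\Sigma_0,\Sigma_M)$ is their mutual information in nats. This is the entropy drop considered by Tao *et al.* [2025].

Let $k=\operatorname{rank}B$ and $k_m=\operatorname{rank}[B_m\cdots B_M]$. Thus $k_m$ is the number of directions in which the outcome can still be moved at stage $m$, and it is at most the number of alterations that remain. Define

$$
I_{\mathrm{seq}}=\sum_{m=1}^M I_{k_m}(\Sigma_{m-1},\Sigma_m),\qquad
I_*=\min\{I_k(\Sigma_0,\Sigma_M),\,I_{\mathrm{seq}}\}\le I. \tag{3}
$$

We call $I_*$ the *usable information*.

### 3.2 The Frontier Curve

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. Suppose that $k\ge1$, $\rho_1>0$ and $0<p<1$. Define $c$ and $\beta_k(p)$ by

$$
\mathbb P\Big(\sum_{i\le k}\kappa_i\xi_i^2\le c\Big)=p,\qquad
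\beta_k(p)=\mathbb P\Big(\sum_{i\le k}\rho_i^2\xi_i^2\le c\Big). \tag{4}
$$

In the remaining cases, put $\beta_k(p)=p$. The curve $\beta_k$ is the power of the Neyman–Pearson test of $\mathcal N(0,\Sigma)$ against $\mathcal N(0,\Sigma')$ in the first $k$ canonical coordinates. For $k=1$ it equals $T_{I_1}$, where

$$
T_J(p)=\operatorname{erf}\big(e^{J}\operatorname{erf}^{-1}(p)\big),\qquad T_J(1)=1.
$$

### 3.3 Gradual Retrospective Inference

The difficulty is that a policy may map observations to values in an arbitrary way. We therefore turn the observations on gradually, by interpolating linearly between the prior and posterior precision matrices, and follow the optimal success probability along this path.

Its rate of growth is governed by a matrix that measures the benefit of re-optimizing the values. This matrix has rank at most $k$. By convexity, it is also dominated by the reduction in noise covariance caused by conditioning on success. These two facts show that no convex instance grows faster than a centered ellipsoid with the same current success probability. Along the chosen path, one fixed ellipsoid is extremal at all times, so the comparison integrates without loss.

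## 4 Theoretical Analysis

In this section, we state the bounds and show in what sense each is optimal. All proofs are in the appendix.

**Frontier Analysis.** We first consider a fixed plan.

**Theorem 1.** *Under Assumption 1, let $k=\operatorname{rank}B$ and let $\beta_k$ be defined from $(\Sigma_0,\Sigma_M)$. Then*

$$
q\le\beta_k(p).
$$

*If $M=1$, so that all observations precede all alterations, then for every such model and every $p_0\in(0,1)$,*

$$
\sup\{q:\ \mathcal S,\Delta\text{ convex},\ p=p_0\}=\beta_k(p_0).
$$

Theorem 1 says that $k$ alterations can exploit only $k$ canonical correlations, even if their values depend nonlinearly on all observations. With one alteration and many weakly predictable outcomes, the entropy drop can therefore be arbitrarily large while the gain is negligible. For $M=1$, no bound that depends only on the model and on $p$ can improve on the theorem.

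**Information Analysis.** The next result takes the timing of observations into account and gives a closed form.

**Theorem 2.** *Under Assumption 1, $q\le T_{I_*}(p)\le T_I(p)$. Consequently,*

$$
q\le e^{I_*}p\qquad\text{and}\qquad q-p\le\sqrt{\tfrac{2}{\pi e}}\;I_*.
$$

*The bounds are sharp in the following senses.*

*(a) If $r=1$, $\mathcal S$ is a bounded interval and the values are unrestricted, then $q=T_{I_*}(p)$ for every model.*

*(b) Prescribe any ranks $k_1\ge\dots\ge k_M\ge0$ with $k_1\ge1$, and any values in $[0,1)$ for the leading $k_m$ correlations of each pair $(\Sigma_{m-1},\Sigma_m)$. Some model with these parameters has $\sup_{\mathcal S,\Delta}q/p=e^{I_{\mathrm{seq}}}$.*

Part (a) attains $q=T_I(p)$ for every $p\in(0,1)$ and every $I$. Thus a scalar outcome with an interval target is the most favorable case for sequential decisions at a given entropy drop. Letting $I\to0$ at $p=\mathbb P(|\xi_1|\le1)$ shows that the constant $\sqrt{2/(\pi e)}<0.484$ is optimal.

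For the retailer of Section 1, moving from $0.5$ to $0.9$ requires $e^{I_*}\ge2.438$. With $k=1$, this gives $\rho_1^2>0.83$.

Part (b) concerns the worst model with given parameters. When vector outcomes are combined with interleaved observations and alterations, we do not determine the exact frontier of each individual model.

**Selection Analysis.** MSR also chooses which variables to alter. Suppose that the agent must end up following one of at most $L$ admissible plans, all driven by the same noise. Now $p$ is optimized over plans and values, and $q$ over policies that adapt both. For example, altering at most $s$ of $d$ variables, each available at one designated stage, gives $L\le(d+1)^s$.

**Theorem 3.** *Suppose that each admissible plan satisfies Assumption 1 and has mutual information at most $I>0$. Then*

$$
q\le\min\Big\{L\,T_I(p),\ \ T_I(p)+\sqrt{(e^{2I}-1)(\log L)/\pi}\Big\}.
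$$

*Over all such instances, with universal implied constants,*

$$
\sup_{p>0}\frac qp=Le^{I},\qquad
\sup\,(q-p)=\Theta\big(\min\{1,\ I+\sqrt{I\log L}\}\big).
$$

Theorem 3 separates two uses of retrospective inference. Weak observations have little value for tuning an alteration, but they can have much more for selecting one among several nearly tied candidates.

We close with an example showing that both convexity conditions are needed for a linear rate. Let $Y=a+\rho O+\sqrt{1-\rho^2}\,\epsilon$, where $O$ and $\epsilon$ are independent standard normal variables. Then $I\sim\rho^2/2$ as $\rho\downarrow0$. Consider two instances:

- $\mathcal S=[-1,1]$ and $\Delta=\{-1,1\}$, with the policy $a=-\operatorname{sign}O$;
- $\mathcal S=\{y:|y|\ge1\}$ and $\Delta=[-1,1]$, with the policy $a=\operatorname{sign}O$.

In both, $a=\pm1$ is an optimal single decision and $p$ does not depend on $\rho$. Differentiating at $\rho=0$ shows that the policy gains $\sqrt{2/\pi}\,(\varphi(0)-\varphi(2))\rho+o(\rho)$, where $\varphi$ is the standard normal density. This is of order $\sqrt I$.

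## 5 Numerical Comparisons

In this section, we evaluate the bounds for a fixed plan with $M=1$ and $p=0.5$. No simulation is involved.

**Baseline.** The Kullback–Leibler form of the bound of Majumdar *et al.* [2023] states that

$$
q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le I.
$$

It permits a gain of about $\sqrt{2p(1-p)I}$ for small $I$.

**Comparison with the Frontier.** With one nonzero correlation, the frontier is $T_I(p)$. With exactly two equal nonzero correlations, it is $1-(1-p)^{e^I}$ for $k=2$ and $T_{I/2}(p)$ for $k=1$.

| Entropy drop $I$ | 0.01 | 0.05 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| Fano-type bound | 0.571 | 0.657 | 0.720 | 0.952 | 1.000 |
| One correlation, $k=1$ | 0.504 | 0.522 | 0.544 | 0.734 | 0.933 |
| Two equal correlations, $k=2$ | 0.503 | 0.517 | 0.535 | 0.681 | 0.848 |
| Two equal correlations, $k=1$ | 0.502 | 0.511 | 0.522 | 0.614 | 0.734 |

Table 1: Upper bounds on $q$. The last three rows are exact worst-case values.

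At $I=0.01$, the general bound overstates the largest possible gain about sixteenfold.

## 6 Related Work

Rehearsal learning began with single decisions [Zhou, 2022; Qin *et al.*, 2023], and recent work has weakened its structural and parametric assumptions [Tao *et al.*, 2026; Du *et al.*, 2026]. The multi-stage formulation, retrospective inference and the entropy argument are due to Tao *et al.* [2025]. Their analysis concerns computation and the accuracy of inference under an imprecise model. Ours concerns the success probability itself.

The principle that information limits the benefit of feedback is well established. Barron and Cover [1988] bound the gain in the growth rate of wealth by mutual information, and Touchette and Lloyd [2004] bound the gain in entropy reduction. The closest result for success probabilities is that of Majumdar *et al.* [2023], which Pacelli and Theodorou [2026] extend to unbounded costs and continuous controls. Those bounds cover general nonlinear systems, while ours are sharp within the convex linear Gaussian class. For finitely many states, De Lara and Gossner [2020] show that the value of information is quadratic in the change of belief when the optimal action varies smoothly, and linear when actions are tied. This anticipates the two rates in Theorem 3, with constants that depend on the problem. Maynard-Zhang *et al.* [2026] study the gap between open-loop and feedback control for quadratic costs with action-dependent observations.

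The proof uses classical theorems of Anderson [1955] and Prékopa [1973]. Interpolating along a Gaussian flow follows the semigroup method of Bakry and Ledoux [1996], and tracking a conditional covariance as information accumulates is an idea from stochastic localization [Eldan, 2013]. To our knowledge, the resulting inequality, Lemma 2 below, is new.

## 7 Conclusion

We have quantified what retrospective inference can achieve in linear Gaussian AUF problems with convex regions and ranges. For a fixed plan, an entropy drop of $I$ multiplies the inverse error function of the success probability by at most $e^I$, and this factor is attained. Choosing among plans adds a gain whose worst-case order is also determined. The exact frontier of an individual model with vector outcomes and interleaved stages remains open.

## A Gaussian Inequalities

Let $\Phi$ be the standard normal distribution function, and put $\Psi(w)=2\Phi(w)-1=\operatorname{erf}(w/\sqrt2)$. Then $T_J(p)=\Psi(e^J\Psi^{-1}(p))$. We use three published facts, in which $W$ is a centered nondegenerate Gaussian vector.

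- **(F1)** If $K$ is convex, then $y\mapsto\mathbb P(y+W\in K)$ is log-concave [Prékopa, 1973].
- **(F2)** If $K$ is convex and $K=-K$, then $\mathbb P(y+W\in K)\le\mathbb P(W\in K)$ for all $y$ [Anderson, 1955].
- **(F3)** If each of $h_1,\dots,h_L$ is a $\tau$-Lipschitz function of a standard normal vector, then $\mathbb E\max_\ell h_\ell\le\max_\ell\mathbb Eh_\ell+\tau\sqrt{2\log L}$, whatever their dependence [Boucheron *et al.*, 2013, Theorem 5.5 and Section 2.5].

**Lemma 1.** *Let $\xi\sim\mathcal N(0,\mathrm{Id}_r)$, let $E$ be an event of probability $g>0$, and put $C=\operatorname{Cov}(\xi\mid E)$. Let $D=\operatorname{diag}(d_1,\dots,d_r)$ with $d_1\ge\dots\ge d_r\ge0$. If $0\preceq N\preceq\mathrm{Id}-C$ and $\operatorname{rank}N\le k$, then for every real $\lambda$,*

$$
g\operatorname{tr}(DN)\le\lambda g+\mathbb E\Big(\sum_{i\le k}d_i(1-\xi_i^2)-\lambda\Big)_+.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $D^{1/2}ND^{1/2}$, and put $D'=D^{1/2}\Pi D^{1/2}$. Then $0\preceq D'\preceq D$ and $\operatorname{rank}D'\le k$. Hence the ordered eigenvalues of $D'$ satisfy $d_i'\le d_i$ and vanish for $i>k$. Moreover,

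$$
\operatorname{tr}(DN)=\operatorname{tr}(D'N)\le\operatorname{tr}\big(D'(\mathrm{Id}-C)\big).
$$

With $u=\mathbb E[\xi\mid E]$, this gives

$$
\begin{aligned}
g\operatorname{tr}(DN)&\le\mathbb E\big[\mathbb 1_E\big(\operatorname{tr}D'-(\xi-u)^\top D'(\xi-u)\big)\big]\\
&\le\lambda g+\mathbb E\big(\operatorname{tr}D'-(\xi-u)^\top D'(\xi-u)-\lambda\big)_+.
\end{aligned}
$$

By (F2), $(\xi-u)^\top D'(\xi-u)$ stochastically dominates $\xi^\top D'\xi$. Replacing $u$ by zero can therefore only increase the last expectation. After a rotation, it becomes $\mathbb E(\sum_{i\le k}d_i'(1-\xi_i^2)-\lambda)_+$.

This expression is convex in each $d_i'$. By Jensen's inequality it is smallest at $d_i'=0$, since the variables $1-\xi_i^2$ are independent and centered. It is thus nondecreasing in each $d_i'\ge0$, and we may replace $d_i'$ by $d_i$. ∎

**Lemma 2.** *Let $\Sigma\succeq\Sigma'\succ0$, and let $Z\sim\mathcal N(0,\Sigma-\Sigma')$ and $W\sim\mathcal N(0,\Sigma')$ be independent. Let $\mathcal S$ and $\Delta\ne\emptyset$ be convex, and let $\operatorname{rank}B\le k\le r$. If $\mathbb P(Z+W+Ba\in\mathcal S)\le p\le1$ for all $a\in\Delta$, then*

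$$
\mathbb E\sup_{a\in\Delta}\mathbb P(Z+W+Ba\in\mathcal S\mid Z)\le\beta_k(p).
$$

*Proof.* The claim is immediate if $k=0$, $\rho_1=0$, $p=1$, or $\mathcal S$ is Lebesgue null. The last case includes $p=0$. Exclude these cases. By continuity in $a$ and monotone convergence, we may assume that $\Delta$ is compact. After a linear change of coordinates, $\Sigma=\mathrm{Id}$ and $\Sigma'=\operatorname{diag}(1/(1+\kappa_i))$.

*Step 1: The path and the ellipsoid.* For $t\in[0,1]$, put

$$
R_t=\operatorname{diag}\Big(\frac1{1+t\kappa_i}\Big),\qquad d_i(t)=\frac{\kappa_i}{1+t\kappa_i},\qquad D_t=\operatorname{diag}(d_i(t)).
$$

The $d_i(t)$ are nonincreasing in $i$, and $-\dot R_t=R_t^{1/2}D_tR_t^{1/2}$. Take $c$ from (4), and let $b(t)$ be the $\mathcal N(0,R_t)$-measure of $\{y:\sum_{i\le k}\kappa_iy_i^2\le c\}$. Then $b(0)=p$ and $b(1)=\beta_k(p)$. Define

$$
G_t=\sum_{i\le k}d_i(t)(1-\xi_i^2),\qquad\lambda_t=\sum_{i\le k}d_i(t)-c.
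$$

We have $b(t)=\mathbb P(G_t\ge\lambda_t)$. Differentiating the Gaussian density of the first $k$ coordinates gives

$$
2b'(t)=\mathbb E\big[G_t\mathbb 1\{G_t\ge\lambda_t\}\big]=\lambda_tb(t)+\mathbb E(G_t-\lambda_t)_+. \tag{5}
$$

*Step 2: A smooth value function.* Let $g_t(y)=\mathbb P(y+R_t^{1/2}\xi\in\mathcal S)$. This function is positive and smooth, has bounded derivatives of each order, and satisfies $\partial_tg_t=\frac12\operatorname{tr}(\dot R_t\nabla^2g_t)$.

Put $H=-\nabla^2\log g_t(y)$. By (F1), $H\succeq0$. Differentiating the Gaussian density twice in its mean gives

$$
R_t^{1/2}HR_t^{1/2}=\mathrm{Id}-\operatorname{Cov}\big(\xi\mid y+R_t^{1/2}\xi\in\mathcal S\big). \tag{6}
$$

Fix a smooth, strongly convex penalty $\psi\ge0$, and define

$$
h_t(x)=\max_a\,e^{-\psi(a)}g_t(x+Ba),
$$

where $a$ is unconstrained. The logarithm of the objective is strongly concave in $a$. The maximizer $a=a(t,x)$ is therefore unique, and it is smooth by the implicit function theorem.

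Evaluate $g_t$, its derivatives and $H$ at $y=x+Ba$. Differentiating the condition $B^\top\nabla\log g_t=\nabla\psi$ yields $\partial_xa=-(B^\top HB+\nabla^2\psi)^{-1}B^\top H$. Together with the envelope theorem, this gives

$$
\partial_th_t=e^{-\psi}\partial_tg_t,\qquad\nabla h_t=e^{-\psi}\nabla g_t,\qquad\nabla^2h_t=e^{-\psi}\nabla^2g_t+h_tQ, \tag{7}
$$

where

$$
Q=HB(B^\top HB+\nabla^2\psi)^{-1}B^\top H.
$$

Since $\nabla^2\psi\succ0$, we have $0\preceq Q\preceq H\preceq R_t^{-1}$. Also $\operatorname{rank}Q\le k$. In particular, all the derivatives in (7) are bounded.

*Step 3: Comparison.* Let $Z_t\sim\mathcal N(0,\mathrm{Id}-R_t)$ and $f(t)=\mathbb Eh_t(Z_t)$. The function $f$ is continuous on $[0,1]$. For $t>0$, Gaussian integration by parts and (7) give

$$
2f'(t)=\mathbb E\big[2\partial_th_t-\operatorname{tr}(\dot R_t\nabla^2h_t)\big]=\mathbb E\big[h_t\operatorname{tr}(D_tN)\big],
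$$

where $N=R_t^{1/2}QR_t^{1/2}$ and the integrands are evaluated at $Z_t$.

By (6), Lemma 1 applies at each point, with the event $\{y+R_t^{1/2}\xi\in\mathcal S\}$ and $\lambda=\lambda_t$. Multiplying its conclusion by $e^{-\psi}\le1$ gives

$$
h_t\operatorname{tr}(D_tN)\le\lambda_th_t+\mathbb E(G_t-\lambda_t)_+.
$$

Take expectations and subtract (5). We obtain $2(f-b)'\le\lambda_t(f-b)$, and hence

$$
f(1)\le\beta_k(p)+(f(0)-p)\exp\Big(\frac12\int_0^1\lambda_t\,dt\Big). \tag{8}
$$

*Step 4: Removing the penalty.* Let $V$ have a smooth symmetric density supported in the unit ball. Apply (8) with

$$
\psi_j(a)=j\,\mathbb E\operatorname{dist}(a+V/j,\Delta)^2+|a|^2/j.
$$

Since $\Delta$ is convex, $\psi_j$ is smooth and strongly convex. It tends to zero uniformly on $\Delta$, so

$$
\liminf_j f(1)\ge\mathbb E\max_{a\in\Delta}g_1(Z+Ba).
$$

Jensen's inequality gives $\psi_j\ge j\operatorname{dist}(\cdot,\Delta)^2$. For every $\delta>0$, it follows that

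$$
f(0)=h_0(0)\le\max\Big\{e^{-j\delta^2},\ \sup_{\operatorname{dist}(a,\Delta)\le\delta}g_0(Ba)\Big\}.
$$

By uniform continuity of $g_0$, $\limsup_jf(0)\le p$. The exponential factor in (8) does not depend on $j$, so letting $j\to\infty$ proves the lemma. ∎

**Lemma 3.** *We have $\beta_k\le T_{I_k}$. For $J,J'\ge0$, the function $T_J$ is increasing and concave, $T_J\circ T_{J'}=T_{J+J'}$, and*

$$
p\le T_J(p)\le\min\big\{e^Jp,\ p+\sqrt{2/(\pi e)}\,J\big\}.
$$

*Proof.* The first claim is trivial in the degenerate cases. Otherwise, take $b$ from Step 1 above and put $w(t)=\Psi^{-1}(b(t))$. Among events $E$ of probability $\Psi(w)$, the quantity $\mathbb E[(1-\xi_i^2)\mathbb 1_E]$ is largest for $E=\{|\xi_i|\le w\}$, where it equals $2w\varphi(w)$. Thus (5) implies

$$
2\varphi(w)w'=b'\le w\varphi(w)\sum_{i\le k}d_i(t).
$$

Integrating gives $\log(w(1)/w(0))\le\frac12\sum_{i\le k}\log(1+\kappa_i)=I_k$, as claimed.

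Now let $w=\Psi^{-1}(p)$. The derivative $T_J'(p)=e^J\varphi(e^Jw)/\varphi(w)$ is positive and nonincreasing, and equals $e^J$ at $p=0$. This proves monotonicity, concavity and $T_J(p)\le e^Jp$. With $u=e^Jw$, we also have $\partial_JT_J(p)=2u\varphi(u)\in[0,2\varphi(1)]$, and $2\varphi(1)=\sqrt{2/(\pi e)}$. The composition rule follows from the definition. ∎

## B Proofs of the Theorems

Fix a plan, and let $\mathcal F_m$ be generated by the seed and $\bar O_1,\dots,\bar O_m$. By (1) and induction, the value $a_m$ chosen by any policy is $\mathcal F_m$-measurable. Conversely, the agent can recover $\bar O_m$ by subtracting the effects of its earlier values. Gaussian conditioning gives

$$
\bar Y=\mu+Z_1+\dots+Z_M+W.
$$

Here $Z_m\sim\mathcal N(0,\Sigma_{m-1}-\Sigma_m)$ is $\mathcal F_m$-measurable and independent of $\mathcal F_{m-1}$, and $W\sim\mathcal N(0,\Sigma_M)$ is independent of $\mathcal F_M$. Write $Z=\sum_mZ_m$.

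### B.1 Proof of Theorem 1

Conditionally on $\mathcal F_M$, every policy succeeds with probability at most

$$
h=\sup_{a\in\Delta}\mathbb P(\mu+Z+W+Ba\in\mathcal S\mid Z). \tag{9}
$$

Lemma 2, applied to $\mathcal S-\mu$, gives $q\le\mathbb Eh\le\beta_k(p)$.

For sharpness, let $M=1$. If $k=0$ or $\rho_1=0$, any instance with $p=p_0$ suffices. Otherwise, translate so that $\mu=0$, use the coordinates of Lemma 2, and leave the values unrestricted. Put $K=\operatorname{diag}(\kappa_1,\dots,\kappa_k)$.

The $k\times r$ matrices $P$ with $\operatorname{rank}(PB)=k$ are dense, since some $k\times k$ minor of $PB$ is a nonzero polynomial in $P$. For such a matrix, take

$$
\mathcal S_P=\{y:y^\top P^\top KPy\le c_P\},
$$

where $c_P$ is chosen so that $\mathbb P(\bar Y\in\mathcal S_P)=p_0$. By (F2), $p=p_0$. The policy that solves $PBa=-PZ$ succeeds with probability $\mathbb P(W\in\mathcal S_P)$.

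Let $P\to[\mathrm{Id}_k\ 0]$. The limiting quadratic forms have continuous distribution functions that are strictly increasing on $(0,\infty)$. Hence $c_P$ tends to the threshold in (4), and $\mathbb P(W\in\mathcal S_P)\to\beta_k(p_0)$. ∎

### B.2 Proof of Theorem 2

Theorem 1 and Lemma 3 give $q\le T_{I_k(\Sigma_0,\Sigma_M)}(p)$. To prove the bound with $I_{\mathrm{seq}}$, fix a policy. For $1\le m\le M$, let $W_m\sim\mathcal N(0,\Sigma_m)$ and define

$$
v_m(x)=\sup_{u_l\in\Delta_l,\ l\ge m}\mathbb P\Big(x+W_m+\sum_{l\ge m}B_lu_l\in\mathcal S\Big),
$$

$$
X_m=\mu+\sum_{l\le m}Z_l+\sum_{l<m}B_la_l.
$$

Put $V_m=v_m(X_m)$ and $V_0=p$. The policy succeeds with probability at most $\mathbb EV_M$.

The vector $X_m-Z_m$ is $\mathcal F_{m-1}$-measurable. Conditionally on $\mathcal F_{m-1}$, apply Lemma 2 to the pair $(\Sigma_{m-1},\Sigma_m)$, the matrix $[B_m\cdots B_M]$, the feasible set $\prod_{l\ge m}\Delta_l$, and the region $\mathcal S-(X_m-Z_m)$.

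Its hypothesis holds with $V_{m-1}$ in place of $p$. For $m=1$, this is the definition of $p$. For $m\ge2$, it holds because $X_m-Z_m=X_{m-1}+B_{m-1}a_{m-1}$ and $a_{m-1}$ is feasible. Writing $J_m=I_{k_m}(\Sigma_{m-1},\Sigma_m)$, Lemma 3 and Jensen's inequality now give

$$
\mathbb EV_m\le\mathbb E\,T_{J_m}(V_{m-1})\le T_{J_m}(\mathbb EV_{m-1}).
$$

Composing these inequalities yields $q\le T_{I_{\mathrm{seq}}}(p)$. The two consequences follow from Lemma 3.

*(a)* If $B=0$, then $q=p$ and $I_*=0$. Otherwise, let $m$ be the last stage with $B_m\ne0$, so that $I_*=\frac12\log(\Sigma_0/\Sigma_m)$. If $\mathcal S$ has half-length $w$, then $p=\Psi(w/\sqrt{\Sigma_0})$. Moving the conditional mean to the midpoint of $\mathcal S$ at stage $m$ succeeds with probability $\Psi(w/\sqrt{\Sigma_m})=T_{I_*}(p)$.

*(b)* Denote the prescribed correlations by $\rho_{m,i}$. Take $r=k_1$, and let $m(i)$ be the last stage with $k_m\ge i$. For $0\le m\le m(i)$, put $s_{m,i}=\prod_{l\le m}(1-\rho_{l,i}^2)$. Consider the model

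$$
Y_i=A_i+\sum_{m\le m(i)}O_{m,i}+\epsilon_i.
$$

The $O_{m,i}$ and $\epsilon_i$ are independent centered Gaussian variables with variances $s_{m-1,i}-s_{m,i}$ and $s_{m(i),i}$, respectively. The variable $O_{m,i}$ is observed at stage $m$, and $A_i$ is altered without restriction at stage $m(i)$. This model has the prescribed parameters.

For $\mathcal S=[-\eta,\eta]^r$, we have $p=\Psi(\eta)^r$. Cancelling the observed terms gives $q\ge\prod_i\Psi(\eta/\sqrt{s_{m(i),i}})$. As $\eta\to0$, the ratio of these two expressions tends to $\prod_is_{m(i),i}^{-1/2}=e^{I_{\mathrm{seq}}}$. ∎

### B.3 Proof of Theorem 3

*Upper bounds.* Let $h_\ell$ be the variable (9) for plan $\ell$. Lemmas 2 and 3 give $\mathbb Eh_\ell\le T_I(p)$.

Let $E_\ell$ be the event that the policy follows plan $\ell$ throughout. Until it departs from that plan, it sees the observations given by (1) for plan $\ell$. Hence $E_\ell$, and the values used on it, are determined by the seed and the variables $\bar O_1,\dots,\bar O_M$ of that plan. Conditioning on these, separately for each $\ell$, yields

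$$
\mathbb P(Y\in\mathcal S)\le\sum_\ell\mathbb E[\mathbb 1_{E_\ell}h_\ell]\le\mathbb E\max_\ell h_\ell.
$$

Bounding the maximum by the sum gives $q\le L\,T_I(p)\le Le^Ip$.

Next, the total variation distance between $\mathcal N(x,\Sigma_M)$ and $\mathcal N(x',\Sigma_M)$ is at most $|\Sigma_M^{-1/2}(x-x')|/\sqrt{2\pi}$. Write $Z=(\Sigma_0-\Sigma_M)^{1/2}\zeta$ with $\zeta$ standard normal. Then $h_\ell$ is a $\sqrt{\kappa_1/(2\pi)}$-Lipschitz function of $\zeta$, and $\kappa_1\le e^{2I}-1$. The second bound follows from (F3). Combining it with Lemma 3 for $I\le1$, and using $q-p\le1$ otherwise, gives the upper bound on the order of $q-p$.

*Lower bound on the difference.* For $L=1$, Theorem 2(a) gives a gain of $T_I(1/2)-1/2=\Omega(\min\{1,I\})$.

For $L\ge2$, let $O_1,\dots,O_L,\epsilon$ be independent standard normal variables. In this construction, all the $O_\ell$ are observed at a single stage. Consider the equations

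$$
A_\ell=O_\ell,\qquad Y=\sigma\sum_{\ell=1}^L(O_\ell-A_\ell)+\epsilon,\qquad\sigma^2=e^{2I}-1. \tag{10}
$$

Plan $\ell$ alters $A_\ell$ to a value $a\in[0,1]$, which gives $Y=\sigma(O_\ell-a)+\epsilon$. Its mutual information is $I$.

For $\mathcal S=[0,\infty)$, we have $p=1/2$. Choosing the plan with the largest $O_\ell$ and setting $a=0$ gives, by symmetry,

$$
q-p\ge\mathbb E\Phi(\sigma\max_\ell O_\ell)-\tfrac12=\tfrac12\,\mathbb E\big[\Phi(\sigma\max_\ell O_\ell)-\Phi(\sigma\min_\ell O_\ell)\big].
$$

The event $\{O_1\le0,\ \max_{\ell\ge2}O_\ell\ge\frac12\sqrt{\log L}\}$ has positive probability for each $L$, and this probability tends to $1/2$ as $L\to\infty$. It is therefore at least a universal constant $c_0>0$. Since $\sigma^2\ge2I$,

$$
q-p\ge\frac{c_0}2\Big(\Phi\big(\tfrac12\sigma\sqrt{\log L}\big)-\tfrac12\Big)=\Omega\big(\min\{1,\sqrt{I\log L}\}\big).
$$

For $L\ge2$, this has the same order as $\min\{1,I+\sqrt{I\log L}\}$.

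*Lower bound on the ratio.* Fix $\delta\in(0,I)$, and use (10) with $\sigma^2=e^{2\delta}-1$ and the region $[t,\infty)$. The best single decision succeeds with probability $\mathbb P(\sigma O_1+\epsilon\ge t)$. The policy above succeeds on the union of the $L$ events $\{\sigma O_\ell+\epsilon\ge t\}$.

Any two of these Gaussian variables have correlation less than one. Bounding the probability that both exceed $t$ by the tail of their sum shows that it is negligible relative to a single tail as $t\to\infty$. By Bonferroni's inequality, the ratio of the two success probabilities tends to $L$.

Finally, add an independent second outcome as in Theorem 2(a), with mutual information $I-\delta$ and the region $[-\eta,\eta]$. Let every plan also alter the variable that controls this outcome. Each plan then has mutual information $I$, and the success probabilities of the two parts multiply. Letting $t\to\infty$ and $\eta\to0$ shows that $\sup q/p\ge Le^{I-\delta}$. Since $\delta$ is arbitrary, the proof is complete. ∎
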